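# Efficient Inference in Envelope Models with Large Matrix-Valued Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix-valued response often has more rows and columns than the study has subjects. The normal limit and efficiency theorem of Ding and Cook for envelope matrix-variate regression, however, keeps the response size $r\times m$ fixed. We construct an estimator that attains their variance whenever $n/\max(r/m,m/r)\to\infty$, and we prove that no estimator does so uniformly under a weaker sample size condition. For square responses, $n$ may therefore grow arbitrarily slowly. We also obtain confidence intervals of asymptotically exact level when $n$ is only a large constant multiple of the aspect ratio, which allows $n$ to stay fixed while the matrices grow. No sparsity is needed, and the immaterial covariance matrices may be arbitrarily ill conditioned. Maximum likelihood can fail within this range.

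**Key Words:** Asymptotic efficiency; envelope; high dimension; matrix-valued response; oblique projection.

## 1 Introduction

Recordings over time and location produce a large matrix for each of a small number of subjects. In the EEG study analyzed by Ding and Cook (2018), each of 122 subjects contributes a $256\times64$ response. For such data they proposed a bilinear regression with separable covariance, together with row and column envelopes in the sense of Cook et al. (2010). Their main result, Proposition 2, gives the normal limit of the envelope maximum likelihood estimator (MLE). It also shows that the limiting variance is no larger than without enveloping. The response dimensions are fixed in that result.

Other work covers parts of the high dimensional problem. The tensor envelope limit theory of Li and Zhang (2017) also has fixed dimensions. Su et al. (2016) allow a vector response to grow under sparsity, while Kwon and Zou (2023) let the number of predictors grow. Chen and Tang (2024) bound the estimation error in bilinear regression with large responses, without envelope structure. For the separable covariance alone, Franks et al. (2026) and He and Cheng (2026) show that the required sample size is governed by the aspect ratio. The closest efficiency theorem that we know is due to Koltchinskii et al. (2020). They debias linear functionals of a principal component with a simple eigenvalue when the effective rank is $o(n)$. Their Remark 3.1 raises the questions of efficiency and normality beyond that range. Chang and Kuchibhotla (2026) develop general debiasing methods for smooth functionals.

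This article determines when the Ding–Cook variance can be attained for large responses. We prove a finite-sample expansion whose remainder is measured against the efficient standard error itself. This matters because that standard error can be of smaller order than the standard error of least squares. We then give valid intervals for bounded $n$, a matching impossibility result, and an example in which the MLE is biased by arbitrarily many standard errors. The results concern regression coefficients under normal errors, with bounded predictor dimensions and known, bounded envelope dimensions.

Section 2 sets out the model, Section 3 defines the estimator, and Section 4 states the results. All proofs are in the Supplement that follows.

## 2 Envelope model for matrix-variate regression

### 2.1 Model formulation

Write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $P_G$ for the projection onto $\mathrm{span}(G)$. The predictors $X_i\in\mathbb R^{p_1\times p_2}$ are fixed and centered. The responses $Y_1,\dots,Y_n\in\mathbb R^{r\times m}$ are independent, with

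$$
\begin{gathered}
\mathrm{vec}(Y_i)\sim N\{\mathrm{vec}(\mu+\beta_1X_i\beta_2^T),\ \Sigma_2\otimes\Sigma_1\},\qquad \beta_1=L\eta_1\ne0,\quad\beta_2=R\eta_2\ne0,\\
\Sigma_1=L\Omega_1L^T+L_0\Omega_{10}L_0^T,\qquad \Sigma_2=R\Omega_2R^T+R_0\Omega_{20}R_0^T.
\end{gathered}\tag{2.1}
$$

Here $(L,L_0)$ and $(R,R_0)$ are orthogonal and the $\Omega$'s are positive definite. The $u_1$ columns of $L$ span the row envelope, which is the smallest $\Sigma_1$-invariant subspace containing $\mathrm{span}(\beta_1)$. The $u_2$ columns of $R$ span the column envelope.

Let $p=p_1p_2$ and $\Sigma_X=n^{-1}\sum_i\mathrm{vec}(X_i)\mathrm{vec}(X_i)^T>0$. Let $\mathrm{vec}(\Xi_k)$ be column $k$ of $\Sigma_X^{1/2}$. Then $B_k=\beta_1\Xi_k\beta_2^T$, $k\le p$, are the coefficients of the standardized predictors. Define

$$
s=\sum_k\|\Sigma_1^{-1/2}B_k\Sigma_2^{-1/2}\|_F^2,\qquad \epsilon=(ns)^{-1/2},\qquad \delta=\{\max(r/m,m/r)/n\}^{1/2}.
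$$

Thus $s$ is the signal-to-noise ratio of one whole response matrix. The row and column signal matrices are

$$
U_1=m^{-1}\sum_kB_k\Sigma_2^{-1}B_k^T=L\Phi_1L^T,\qquad U_2=r^{-1}\sum_kB_k^T\Sigma_1^{-1}B_k=R\Phi_2R^T.
$$

### 2.2 Contrasts and their efficient variance

Fix $a\in\mathbb R^r$ and $b\in\mathbb R^m$, and put $v_1=\beta_1^Ta$ and $v_2=\beta_2^Tb$. Our target is $\Theta=v_1v_2^T$, the coefficient matrix in the regression of $a^TYb$ on $X$. This covers every entry of $\beta_2\otimes\beta_1$, as well as effects averaged over rows or columns.

A direction $\xi=(\psi_1,\psi_2,K_1,K_2)$ in the parameter space moves $\eta_j$ by $\psi_j$, rotates $L$ toward $L_0K_1$, and rotates $R$ toward $R_0K_2$. The derivative of $\Theta$ is

$$
\dot\Theta(\xi)=\dot v_1v_2^T+v_1\dot v_2^T,\qquad \dot v_1=(L\psi_1+L_0K_1\eta_1)^Ta,\quad \dot v_2=(R\psi_2+R_0K_2\eta_2)^Tb.
$$

The derivative of $\Sigma_j$ has zero diagonal blocks and lower block $K_j\Omega_j-\Omega_{j0}K_j$. The Gaussian Fisher information in direction $\xi$ is therefore

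$$
\mathcal I(\xi)=n\sum_k\|\Omega_1^{-1/2}(\psi_1\Xi_k\eta_2^T+\eta_1\Xi_k\psi_2^T)\Omega_2^{-1/2}\|_F^2+nm\,q_1(K_1)+nr\,q_2(K_2),
$$

where

$$
q_j(K)=\|\Omega_{j0}^{-1/2}(K\Omega_j-\Omega_{j0}K)\Omega_j^{-1/2}\|_F^2+\|\Omega_{j0}^{-1/2}K\Phi_j^{1/2}\|_F^2.
$$

The scores for $\mu$ and the $\Omega$'s are orthogonal to these directions. Hence the efficient standard error of $\langle A,\Theta\rangle$ is

$$
\sigma(A)=\sup\{\langle A,\dot\Theta(\xi)\rangle:\mathcal I(\xi)\le1\}.
$$

The quantity $n\sigma(A)^2$ is the variance in Ding and Cook's Proposition 2, evaluated at the actual design and dimensions. It never exceeds the corresponding variance in the bilinear or vectorized model, since those models have larger tangent spaces.

Put $\sigma=\max_{\|A\|_F=1}\sigma(A)$ and $\sigma_1=\sup\{\|\dot v_1\|:\mathcal I(\psi_1,0,K_1,0)\le1\}$, and define $\sigma_2$ likewise. Then

$$
\sigma\ge\max(\sigma_1\|v_2\|,\ \sigma_2\|v_1\|).\tag{2.2}
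$$

### 2.3 Identifiability conditions

For semi-orthogonal $G$, consider the usual envelope objective (Cook and Zhang, 2016)

$$
f(G;S,T)=\log\det(G^TSG)+\log\det(G^TT^{-1}G).
$$

Let $D_1(G)=f(G;\Sigma_1,\Sigma_1+U_1)-f(L;\Sigma_1,\Sigma_1+U_1)$, and define $D_2$ similarly. For constants $\kappa\ge1$ and $\gamma>0$, we assume (C0) and one of (C1) and (C2).

**(C0)** The condition numbers of $\Sigma_X$, $\Omega_1$ and $\Omega_2$ are at most $\kappa$.

**(C1)** $D_1(G)\ge\gamma\|P_G-P_L\|_F^2$ for all $G$ with $u_1$ columns, and likewise for $D_2$.

**(C2)** For $j=1,2$, all eigenvalues $\omega$ of $\Omega_j$ and $\omega_0$ of $\Omega_{j0}$ satisfy $|\log(\omega/\omega_0)|\ge\gamma$, and
$$
\|(\Omega_j-xI)y\|/\|\Omega_j\|+\|\eta_j^Ty\|/\|\eta_j\|\ge\gamma\quad\text{for all real }x\text{ and unit vectors }y.
$$
In addition, $ns\ge C_0\log(r+m)$ for a sufficiently large constant $C_0$.

Condition (C0) involves only matrices of bounded size. Condition (C1) permits eigenvalues shared by $\Omega_j$ and $\Omega_{j0}$, and it holds at every fixed parameter value of (2.1); see Supplement Section A. Condition (C2) permits very weak signals. Its display quantifies the minimality of the envelope.

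For illustration, take $p=u_1=u_2=1$, $\Omega_j=1$ and $\Omega_{j0}=\tau_jI$. If $x$ is the squared sine of the angle between $G$ and the envelope, then

$$
\exp D_j(G)=1+x(1-x)\{\tau_j+(1+\Phi_j)/\tau_j-2\}+x^2\Phi_j,\tag{2.3}
$$

with $\Phi_1=s/m$ and $\Phi_2=s/r$. When $s\ge2\max(r,m)$, this is at least $1+x$, so (C1) holds with $\gamma=1/3$ for all $\tau_j$. When the $\tau_j$ are bounded away from 1, (C2) asks only that $ns\ge C_0\log(r+m)$. For $a\perp L$ and $b=R$, enveloping multiplies the variance of the bilinear model by $s/\{s+m(\tau_1-1)^2\}$, which can tend to zero.

## 3 Model estimation

### 3.1 Splitting the data

Fix an integer $J\ge2$. Least squares on the standardized predictors gives $B_k+n^{-1/2}E_{k1}$ for $k\le p$. An orthogonal transformation of the sample gives $n-p-1$ residual matrices. These and the $E_{k1}$ are independent, centered and normal with covariance $\Sigma_2\otimes\Sigma_1$.

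Label $(J-1)p$ of the residual matrices as $E_{kl}$, $2\le l\le J$. Take an orthogonal matrix $(o_{jl})$ with $o_{j1}=J^{-1/2}$. The observable matrices

$$
B_k+(J/n)^{1/2}\sum_{l=1}^Jo_{jl}E_{kl},\qquad j=1,\dots,J,
$$

are independent estimates of $B_k$. Fold $j$ consists of the $j$th estimates and $\nu=\lfloor(n-1-Jp)/J\rfloor$ unused residual matrices. The folds are independent and identically distributed. Gaussian splitting of this kind is discussed by Rasines and Young (2023).

### 3.2 Oblique envelope estimation

Choose a pilot fold with estimates $\tilde B_k$. Choose a different main fold with estimates $\hat B_k$ and residuals $E_1,\dots,E_\nu$.

1. Compute the matrix normal MLE $(\tilde\Sigma_1,\tilde\Sigma_2)$ from the pilot residuals.

2. Under (C1), let the row and column search regions be the full Grassmannians. Under (C2), take the eigenpairs $(\tilde\omega_i,g_i)$ of $\tilde\Sigma_1$ and $(\tilde\omega'_l,g'_l)$ of $\tilde\Sigma_2$, and compute
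$$T_{il}=\sum_k(g_i^T\tilde B_kg'_l)^2/(\tilde\omega_i\tilde\omega'_l).$$
Keep the $u_1$ vectors $g_i$ with the largest $\max_lT_{il}$. The row region consists of the subspaces whose projections are within Frobenius distance $\delta^{1/2}$ of the projection onto their span. Treat the columns in the same way.

3. Put $S=(\nu m)^{-1}\sum_iE_i\tilde\Sigma_2^{-1}E_i^T$. Over the row region, compute
$$
\begin{aligned}
W_1&=\operatorname*{argmin}_Gf\Big(G;\tilde\Sigma_1,\ \tilde\Sigma_1+m^{-1}\sum_k\tilde B_k\tilde\Sigma_2^{-1}\tilde B_k^T\Big),\\
G_1&=\operatorname*{argmin}_Gf\Big(G;S,\ S+m^{-1}\sum_k\hat B_k\tilde\Sigma_2^{-1}\hat B_k^T\Big).
\end{aligned}
$$
Obtain $W_2$ and $G_2$ by transposition.

4. With $\tilde\Omega_j=W_j^T\tilde\Sigma_jW_j$, let $(\hat\eta_1,\hat\eta_2)$ minimize over $(x,y)$
$$\sum_k\|\tilde\Omega_1^{-1/2}(W_1^T\hat B_kW_2-x\Xi_ky^T)\tilde\Omega_2^{-1/2}\|_F^2.$$

5. Set $\hat\beta_j=G_j(W_j^TG_j)^{-1}\hat\eta_j$ and $\hat\Theta=\hat\beta_1^Tab^T\hat\beta_2$. Return zero if a step is undefined.

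The result does not depend on the bases used for $W_j$ and $G_j$. Write $\hat\Theta^{(j|i)}$ for main fold $j$ and pilot fold $i$. Our point estimator is $\bar\Theta=J^{-1}\sum_j\hat\Theta^{(j|j+1)}$, with indices modulo $J$.

Step 2 adapts the starting values of Cook et al. (2016), and Step 3 follows Li and Zhang (2017) and Ding and Cook (2018). The essential change is Step 5. Write $G_1=L+L_0\hat K$ and $W_1=L+L_0\tilde K$. Orthogonal projection onto $G_1$ involves $\hat K^T\hat K$, which accumulates squared errors over all rows. The oblique projection involves $\tilde K^T\hat K$ instead. Given the pilot, this is linear in $\hat K$, whose distribution is symmetric. A related cancellation is used for low-rank models by Chernozhukov et al. (2023).

## 4 Theoretical properties

The constants $c,C,C_0$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $p_1,p_2,u_1,u_2,\kappa,\gamma,J$. In limit statements these quantities are fixed and everything else may vary.

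Call a sequence of contrasts $(a,b,A)$ *regular* if $\sigma_1\sigma_2=o(\sigma)$ and $\sigma(A)\ge\|A\|_F\,\sigma/\kappa>0$. By (2.2), the first requirement holds when either $\|v_1\|/\sigma_1$ or $\|v_2\|/\sigma_2$ diverges. The second adds nothing for a scalar predictor. They exclude degeneracies that already occur in fixed dimensions.

**Proposition 1.** *Assume (2.1), (C0), one of (C1) and (C2), and $\delta\le c$. There is a centered random matrix $\Theta^\circ$ such that, for every $A$,*
$$\mathrm{var}\langle A,\Theta^\circ\rangle=\{1+O(n^{-1})\}\sigma(A)^2,$$
*and the Kolmogorov distance from $\langle A,\Theta^\circ\rangle$ to $N\{0,\sigma(A)^2\}$ is at most $Cn^{-1/2}$. For every $t\ge1$ with $t^2(\delta+\epsilon)\le c$,*
$$
P\left[\|\bar\Theta-\Theta-\Theta^\circ\|_F>Ct^2\{(\delta+\epsilon)\sigma+\sigma_1\sigma_2\}\right]\le Ce^{-t^2}+(C\delta)^{c(r+m)}.\tag{4.1}
$$
*In particular, if $n/\max(r/m,m/r)\to\infty$ and $ns\to\infty$, then for regular contrasts*
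$$\langle A,\bar\Theta-\Theta\rangle/\sigma(A)\to N(0,1)\quad\text{in distribution}.$$

Supplement Sections A–D contain the proof. In fixed dimensions the remainder is $O_p(n^{-1})$, and the averaged estimator of $\beta_2\otimes\beta_1$ has the same limit as the envelope MLE. For $r=m$, the condition $\delta\to0$ says only that $n\to\infty$.

Normality survives even when $\delta$ does not vanish. The next result uses a common pilot and compares folds as in Ibragimov and Müller (2010), so $\sigma(A)$ need not be estimated.

**Proposition 2.** *Under the conditions of Proposition 1, let $J\ge3$, $\min(r,m)/\delta\to\infty$ and $ns\to\infty$. For regular contrasts put $\theta=\langle A,\Theta\rangle$ and $\hat\theta_j=\langle A,\hat\Theta^{(j|J)}\rangle$. There is a scale $\varsigma>0$, determined by fold $J$ and the parameters, such that $P[1/2\le\varsigma^2/\{J\sigma(A)^2\}\le2]\to1$ and*
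$$
\varsigma^{-1}(\hat\theta_1-\theta,\dots,\hat\theta_{J-1}-\theta)\to N(0,I_{J-1})\quad\text{in distribution}.
$$
*Consequently, the ordinary $t$ interval based on $\hat\theta_1,\dots,\hat\theta_{J-1}$ has asymptotically exact coverage and length $O_p\{\sigma(A)\}$.*

The proof is in Supplement Section E. The proposition applies with a sufficiently large fixed $n$ and $r=m\to\infty$. Full efficiency, on the other hand, requires $\delta\to0$.

**Proposition 3.** *Let $p=u_1=u_2=1$, $\Sigma_X=1$, $n,r\ge2$ and $m\ge1$. Take the coordinate vectors $a=e_2$ and $b=e_1$. For any $s_0$, let $\mathcal P$ consist of the parameters satisfying (C1) with $\gamma=1/3$, $s\ge s_0$ and $\sigma_1\sigma_2\le\epsilon\sigma$. Every possibly randomized estimator $\hat\theta$ satisfies, for all $z>0$,*
$$
\inf_{\mathcal P}P(|\hat\theta-\Theta|\le z\sigma)\le P\left\{|N(0,1)|\le z\Big(1-\frac{r-2}{nm}\Big)_+^{1/2}\right\}.
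$$

The proof is in Supplement Section F; it uses the freedom to make $\Omega_{10}$ large. If $r\ge\max(m,3)$, then $(r-2)/(nm)\ge\delta^2/3$, and transposition covers $m\ge\max(r,3)$. Thus, for $\max(r,m)\ge3$, the Ding–Cook normal law is attainable uniformly over our class if and only if $n/\max(r/m,m/r)\to\infty$.

Finally, Proposition 1 would be false for the MLE, even with one column.

**Proposition 4.** *Let $m=p=u_1=1$, $\Sigma_X=\Sigma_2=\beta_2=b=1$, $\Sigma_1=I_r$, $\|\beta_1\|=1$ and $a=\beta_1$, so that $\sigma=n^{-1/2}$. If $r/n\to0$ and $r/n^{3/4}\to\infty$, then the envelope MLE satisfies $(\hat\Theta_{\rm MLE}-\Theta)/\sigma\to-\infty$ in probability, whereas $(\bar\Theta-\Theta)/\sigma\to N(0,1)$ in distribution.*

The proof is in Supplement Section G.

# SUPPLEMENTARY MATERIALS

In Sections A–E we use coordinates in which $(L,L_0)$ and $(R,R_0)$ are identity matrices. We rescale $Y$, $X$ and the Kronecker factors so that $\|\Sigma_X\|=\|\Omega_1\|=\|\Omega_2\|=1$ and $\|\eta_1\|_F=\|\eta_2\|_F=\lambda$. The identity $\sum_k(x^T\Xi_ky)^2=(y\otimes x)^T\Sigma_X(y\otimes x)$ and (C0) give

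$$
s\asymp\lambda^4,\qquad \Phi_1\asymp(\lambda^2/m)\eta_1\eta_1^T\quad\text{in the positive semidefinite order}.\tag{S.1}
$$

We argue for rows and often omit the subscript 1. Column statements follow by transposition. Put $d=\min(r,m)$, $\Gamma=\Sigma+U$ and $\mathsf O=\mathrm{diag}(I_u,-I_{r-u})$. If $u=r$, all terms involving $K$ are absent.

## A The envelope objective

For $K\in\mathbb R^{(r-u)\times u}$ define

$$
K^+=\Omega_0^{1/2}K\Omega^{-1/2},\qquad K^-=\Omega_0^{-1/2}K(\Omega+\Phi)^{1/2},\qquad |K|^2=\|K^+\|_F^2+\|K^-\|_F^2.
$$

Expanding $q$ gives $|K|^2=q(K)+2\|K\|_F^2$. We also write $q(\cdot,\cdot)$ for the associated bilinear form.

Parameterize $S=\Sigma^{1/2}(I+\Delta_1)\Sigma^{1/2}$ and $T=\Gamma^{1/2}(I+\Delta_2)\Gamma^{1/2}$. Give $\Delta=(\Delta_1,\Delta_2)$ the norm $\max_j\|\Delta_j\|$, and let $\Delta_j^{01}=L_0^T\Delta_jL$.

**Lemma 1.** *On $\|\Delta\|\le c$ there is a smooth map $K(\Delta)$, with $K(0)=0$, whose first two derivatives are bounded by $C$ in the norm $|\cdot|$. It satisfies $K(\mathsf O\Delta\mathsf O)=-K(\Delta)$ and*
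$$
q\{K'(0)\Delta,K\}=\langle K^-,\Delta_2^{01}\rangle-\langle K^+,\Delta_1^{01}\rangle\quad\text{for all }K.\tag{A.1}
$$
*The subspace $\mathrm{span}\{L+L_0K(\Delta)\}$ uniquely minimizes $f(\cdot;S,T)$ over any region containing it, provided that (C1) holds or that $\|P_G-P_L\|_F\le c$ throughout the region.*

*Proof.* Let $[I;K]$ denote vertical stacking. At $\mathrm{span}(L+L_0K)$, the difference $f(\cdot;S,T)-f(L;\Sigma,\Gamma)$ equals

$$
\begin{aligned}
\varphi(K,\Delta)={}&\log\det\{[I;K^+]^T(I+\Delta_1)[I;K^+]\}\\
&+\log\det\{[I;K^-]^T(I+\Delta_2)^{-1}[I;K^-]\}-2\log\det(I+K^TK).
\end{aligned}
$$

The Frobenius norms of $K^+$, $K^-$ and $K$ are at most $|K|$. For $|K|,\|\Delta\|\le1/10$, each determinant is that of a $u\times u$ matrix within $1/2$ of $I$. Hence the derivatives of $\varphi$ through order four are bounded there by constants depending only on $u$. Also, $\varphi(K,0)=q(K)+O(|K|^4)$.

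Under (C1), letting $K\to0$ gives $q(K)\ge2\gamma\|K\|_F^2$. Under (C2), diagonalizing $\Omega$ and $\Omega_0$ and using $e^x+e^{-x}-2\ge x^2$ gives $q(K)\ge\gamma^2\|K\|_F^2$. In both cases $q(K)\asymp|K|^2$.

Therefore $\varphi(\cdot,\Delta)$ is uniformly strongly convex on a fixed ball $|K|\le\rho_0$ when $\|\Delta\|\le c$. Its gradient at zero is $O(\|\Delta\|)$, so it has a unique interior minimizer $K(\Delta)$. Implicit differentiation gives the derivative bounds. The mixed second order term of $\varphi$ is $2\langle K^+,\Delta_1^{01}\rangle-2\langle K^-,\Delta_2^{01}\rangle$, which gives (A.1). The symmetry follows from $\varphi(-K,\mathsf O\Delta\mathsf O)=\varphi(K,\Delta)$.

For every $G$, monotonicity of the determinant gives $|f(G;S,T)-f(G;\Sigma,\Gamma)|\lesssim\|\Delta\|$. A subspace doing at least as well as $K(\Delta)$ does at least as well as $L$, and so has $D(G)\lesssim\|\Delta\|$. Under either proviso, it has the form $\mathrm{span}(L+L_0K)$ with $\|K\|_F$ as small as we wish, by the choice of $c$. The formula for $\varphi(K,0)$ implies

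$$\log(1+|K|^2)\le D(G)+2\|K\|_F^2.$$

Thus $|K|<\rho_0$, and $K=K(\Delta)$. ∎

We now verify (C1) at a fixed parameter value when $\Sigma_X$ has a positive definite limit. If $(G,G_0)$ is orthogonal, then $\det(G^TT^{-1}G)=\det(G_0^TTG_0)/\det T$. Hence

$$
D(G)=f(G;\Sigma,\Sigma)+\log\frac{\det\{G_0^T(\Sigma+U)G_0\}}{\det(G_0^T\Sigma G_0)}.
$$

This increases with $U$, so for large $n$ we may replace $U$ by a fixed lower bound with the same span. Both terms are nonnegative, the first by Fischer's inequality. They vanish together only if $\mathrm{span}(G)$ is $\Sigma$-invariant and contains $\mathrm{span}(\beta)$, which forces $P_G=P_L$.

If $q(K)=0$, then $K\Omega=\Omega_0K$ and $K\eta=0$. So $L\ker K$ is an invariant subspace containing $\mathrm{span}(\beta)$, and $K=0$ by minimality. The expansion of $\varphi(K,0)$ and compactness of the Grassmannian now give (C1).

## B The pilot fold

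We use the following consequence of Corollary 1 of He and Cheng (2026), with two modes and $\nu\asymp n$ observations. If $x\ge1$ and $x\delta\le c$, then outside an event of probability $Ce^{-cdx^2}+(C\delta)^{c(r+m)}$ the matrix normal MLE exists uniquely and, after reciprocal rescaling of its factors,

$$\max_j\|\Sigma_j^{-1/2}\tilde\Sigma_j\Sigma_j^{-1/2}-I\|\le Cx\delta.$$

No condition on $\Sigma_j$ is required. Reciprocal rescaling does not affect our estimator.

We also use the fact that the singular values of a standard normal $k\times l$ matrix, $k\le l$, lie in $\sqrt l\pm(\sqrt k+x)$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). This supplies the preceding bound when $d=1$.

From now on let

$$
C\delta\le\rho\le c\delta^{1/2},\qquad \pi(\rho)=Ce^{-cd\rho^2/\delta^2}+(C\delta)^{c(r+m)},\qquad h=\{J/(nm)\}^{1/2}.
$$

For a fold with estimates $\hat B_k$, let $Z'$ be the standard normal $r\times pm$ matrix with blocks $(n/J)^{1/2}\Sigma_1^{-1/2}(\hat B_k-B_k)\Sigma_2^{-1/2}$. Put

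$$
H=\Gamma^{-1/2}\Sigma^{1/2},\qquad M=m^{-1/2}\Gamma^{-1/2}(B_1\Sigma_2^{-1/2},\dots,B_p\Sigma_2^{-1/2}),\qquad \Lambda=\Sigma_2^{1/2}\tilde\Sigma_2^{-1}\Sigma_2^{1/2}.
$$

Then $HH^T+MM^T=I$, so $\|H\|,\|M\|\le1$. With $\Lambda$ acting blockwise, each objective in Step 3 has

$$
\Delta_2=H\Delta_1H^T+(M+hHZ')\Lambda(M+hHZ')^T-MM^T,\tag{B.1}
$$

where $Z'$ comes from the relevant fold.

**Lemma 2.** *Let $t\ge1$ and $t\epsilon\le c$. Outside a pilot event of probability $\pi(\rho)+Ce^{-t^2}$, the relative errors of both $\tilde\Sigma_j$ are at most $\rho$, and the search regions meet the requirements of Lemma 1 for all $\|\Delta\|\le C\rho$. Moreover, we may take $W_1=L+L_0\tilde K_1$ and $W_2=R+R_0\tilde K_2$ with $|\tilde K_j|\lesssim\rho$.*

*Proof.* The two cited bounds give the covariance assertion and $h\|Z'\|\le\rho$. By (B.1), the pilot objective has $\|\Delta\|\lesssim\rho$. Lemma 1 finishes the proof once the regions are checked, which is needed only under (C2).

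Corresponding ordered eigenvalues of $\tilde\Sigma_1$ and $\Sigma_1$ have ratio $1+O(\rho)$. Call an index *material* if its population eigenvalue belongs to $\Omega$. Put $y_i=\Sigma^{1/2}g_i/\tilde\omega_i^{1/2}$. Then $\|y_i\|=1+O(\rho)$, and the eigenvector equation becomes

$$
(I-\tilde\omega_i\Sigma^{-1})y_i=-\Delta_1y_i=O(\rho).\tag{B.2}
$$

The spectral gap gives $\|L^Ty_i\|\lesssim\rho$ for other indices, and $\|L_0^Ty_i\|\lesssim\rho$ for material ones. For material $i$, the vector $x=\Omega^{-1/2}L^Ty_i$ has $\|x\|\asymp1$ and $\|(\Omega-\tilde\omega_iI)x\|\lesssim\rho$. So $\|\eta^Tx\|\gtrsim\lambda$ by (C2).

It follows that the noiseless value of $T_{il}^{1/2}$ is $\gtrsim\sqrt s$ if both indices are material, and $\lesssim\rho\sqrt s$ otherwise. The $\tilde B_k$ are independent of the $\tilde\Sigma_j$. By a Gaussian union bound, noise changes all the $T_{il}^{1/2}$ by at most $C[\{\log(r+m)+t^2\}/n]^{1/2}$, except with probability $Ce^{-t^2}$. This is a small multiple of $\sqrt s$. Step 2 thus selects exactly the material indices.

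Finally, $|1-x|\ge\sqrt x\,|\log x|$ for $x>0$. Apply this to (B.2) with $x=\tilde\omega_i/\omega_0$. It gives $\|L_0^Tg_i\|=\tilde\omega_i^{1/2}\|\Omega_0^{-1/2}L_0^Ty_i\|\lesssim\rho$ for material $i$. The center of the region is therefore within $C\rho$ of the envelope, and $\rho\le c\delta^{1/2}$ gives the claim. ∎

## C The main fold

We first record two Gaussian facts. Symmetrized extensions as in part (a) are also used by He and Cheng (2026). Part (b) localizes the second order Poincaré argument of Chatterjee (2009).

**Lemma 3.** *Let $z$ be a standard normal vector and $\mathcal A$ an open set.*

*(a) Suppose that $F$ is $\ell$-Lipschitz on $\mathcal A$ and changes sign under an orthogonal involution preserving $\mathcal A$. Then $F$ has a centered $\ell$-Lipschitz extension. The extension satisfies $EF^2\le\ell^2$ and $P(|F|>\sqrt2\,\ell t)\le2e^{-t^2}$.*

*(b) Suppose that $F$ is globally $\ell$-Lipschitz and centered, with variance $\varsigma^2>0$, and that $\nabla F$ is $\ell'$-Lipschitz on $\mathcal A$. Then the Wasserstein distance from $F(z)/\varsigma$ to $N(0,1)$ is at most $C\{\ell\ell'+\ell^2P(z\notin\mathcal A)\}/\varsigma^2$.*

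*Proof.* For (a), take the extension $\inf_{y\in\mathcal A}\{F(y)+\ell\|z-y\|\}$ and then its odd part. The Gaussian Poincaré and concentration inequalities give the bounds.

For (b), let $z'$ be an independent copy of $z$. Put $z_x=xz+(1-x^2)^{1/2}z'$ and $V_x=\langle\nabla F(z),\nabla F(z_x)\rangle$. The Gaussian covariance identity gives $E\{Fg(F)\}=\int_0^1E\{g'(F)V_x\}\,dx$ for smooth Lipschitz $g$. In particular $\int_0^1EV_x\,dx=\varsigma^2$. Stein's bound for the Wasserstein distance is therefore at most $\varsigma^{-2}\int_0^1E|V_x-EV_x|\,dx$.

We have $|V_x|\le\ell^2$, and $V_x$ is $2\ell\ell'$-Lipschitz in $(z,z')$ on $\{z,z_x\in\mathcal A\}$. Extend it from that set, truncate at $\pm\ell^2$, and apply the Poincaré inequality. This yields $E|V_x-EV_x|\le2\ell\ell'+8\ell^2P(z\notin\mathcal A)$. ∎

Condition on a pilot satisfying Lemma 2. Let $Z$ be the standard normal $r\times\nu m$ matrix with blocks $\Sigma_1^{-1/2}E_i\Sigma_2^{-1/2}$, and let $Z'$ refer to the main fold. The main objective has $\Delta_1=Z\Lambda Z^T/(\nu m)-I$, with $\Delta_2$ given by (B.1). Define quantities that do not involve the pilot:

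$$
\Delta_1^\circ=\frac{ZZ^T}{\nu m}-I,\qquad \Delta_2^\circ=H\Delta_1^\circ H^T+h(HZ'M^T+MZ'^TH^T),\qquad K^\circ=K'(0)\Delta^\circ.
$$

Let $\mathcal A_1=\{\|\Delta_1^\circ\|<\rho,\ h\|Z'\|<\rho\}$, let $\mathcal A_2$ be its column version, and put $\mathcal A=\mathcal A_1\cap\mathcal A_2$. The singular value bound and $n\ge\delta^{-2}$ give $P(\mathcal A^c)\le Ce^{-cd\rho^2/\delta^2}$.

**Lemma 4.** *On $\mathcal A_1$ we may take $G_1=L+L_0\hat K$ with $|\hat K|\lesssim\rho$. As functions of $(Z,Z')\in\mathcal A_1$, from the Frobenius norm to $|\cdot|$, the maps $\hat K$ and $\hat K-K^\circ$ have Lipschitz constants $Ch$ and $C\rho h$. The derivative of $\hat K$ has Lipschitz constant $Ch^2$. Both $\hat K$ and $K^\circ$ change sign under $(Z,Z')\mapsto(\mathsf OZ,\mathsf OZ')$, which preserves $\mathcal A_1$. Finally, for every $K$,*
$$
\mathrm{var}\,q(K^\circ,K)=\{1+O(n^{-1})\}h^2q(K).\tag{C.1}
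$$

*Proof.* On $\mathcal A_1$ we have $\|Z\|\lesssim h^{-1}$, $\|Z'\|\le\rho/h$ and $\|\Lambda-I\|\lesssim\rho$. So $\|\Delta\|\lesssim\rho$, and $\hat K=K(\Delta)$ by Lemma 1. Use

$$\|V\Lambda V^T-V_*\Lambda V_*^T\|\le\|\Lambda\|(\|V\|+\|V_*\|)\|V-V_*\|_F,$$

together with the same inequality for $\Lambda-I$. It shows that $\Delta$ and $\Delta-\Delta^\circ$ have Lipschitz constants $Ch$ and $C\rho h$ on $\mathcal A_1$. The derivative of the quadratic map $\Delta$ is $Ch^2$-Lipschitz.

On the convex ball $\|\Delta\|\le C\rho$, the map $K(\Delta)-K'(0)\Delta$ is $C\rho$-Lipschitz by Lemma 1. Composition gives all three Lipschitz claims. Since $\mathsf OH=H\mathsf O$ and $\mathsf OM=M$, the reflection conjugates $\Delta$ and $\Delta^\circ$ by $\mathsf O$. This gives the sign change.

By (A.1),

$$
q(K^\circ,K)=\big\langle\Omega_0^{-1/2}(K\Omega-\Omega_0K)\Omega^{-1/2},\ L_0^T\Delta_1^\circ L\big\rangle+h\langle K^-L^TM,\ L_0^TZ'\rangle.
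$$

The two terms are independent. The entries of $L_0^T\Delta_1^\circ L$ are uncorrelated, with variance $(\nu m)^{-1}=\{1+O(n^{-1})\}h^2$. Also $\|K^-L^TM\|_F=\|\Omega_0^{-1/2}K\Phi^{1/2}\|_F$. This proves (C.1). ∎

## D Proof of Proposition 1

Continue to condition on the pilot. Put $w=(\sqrt n\lambda)^{-1}$ and $\vartheta=(nd)^{-1/2}\le\delta$. Assume for now only that $t\ge1$ and $t(\epsilon+\vartheta)\le c$.

**The least squares step.** Let $\mathfrak m(x,y)=(x\Xi_ky^T)_{k\le p}$ and $\dot{\mathfrak m}(\psi)=\mathfrak m(\psi_1,\eta_2)+\mathfrak m(\eta_1,\psi_2)$. Restrict to $\langle\psi_2,\eta_2\rangle=0$. This removes only the direction $(\eta_1,-\eta_2)$, on which both $\mathcal I$ and $\dot\Theta$ vanish. By (C0), $\|\dot{\mathfrak m}(\psi)\|_F\asymp\lambda\|\psi\|_F$.

Step 4 fits $\mathfrak m(\eta_1,\eta_2)+\mathcal E$, where $\mathcal E=\{W_1^T(\hat B_k-B_k)W_2\}_k$. Let $\dot{\mathfrak m}(\tilde\psi)$ be the projection of $\mathcal E$ onto the range of $\dot{\mathfrak m}$, using the weights $\tilde\Omega_j$ of Step 4. Define $\psi^\circ$ in the same way from $\{L^T(\hat B_k-B_k)R\}_k$ and the weights $\Omega_j$.

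Lemma 2 gives $\|\Sigma_1^{1/2}(W_1-L)\|\lesssim\rho$, its column analogue, and $\tilde\Omega_j=\Omega_j+O(\rho)$. Thus $\tilde\psi$ and $\tilde\psi-\psi^\circ$ are linear in $Z'$, with Lipschitz constants $Cw$ and $C\rho w$.

Except with probability $Ce^{-t^2}$ we have $\|\mathcal E\|_F\lesssim t/\sqrt n$. The least squares property then gives $\|\hat\eta_2\otimes\hat\eta_1-\eta_2\otimes\eta_1\|_F\lesssim t/\sqrt n$, which is a small multiple of $\lambda^2$. Rescale the fitted factors so that $\hat\psi_j=\hat\eta_j-\eta_j$ satisfies $\hat\psi_2\perp\eta_2$. The difference is then the orthogonal sum $\eta_2\otimes\hat\psi_1+\hat\psi_2\otimes\hat\eta_1$, and so $\|\hat\psi\|_F\lesssim tw$.

The residual $\mathcal E-\dot{\mathfrak m}(\hat\psi)-\mathfrak m(\hat\psi_1,\hat\psi_2)$ has norm $O(t/\sqrt n)$. It is orthogonal, in the weighted inner product, to every $\mathfrak m(\psi_1,\hat\eta_2)+\mathfrak m(\hat\eta_1,\psi_2)$. These vectors differ from $\dot{\mathfrak m}(\psi)$ by relative error $O(t\epsilon)$. Also $\|\mathfrak m(\hat\psi_1,\hat\psi_2)\|_F\lesssim t^2\epsilon/\sqrt n$. Projecting the residual onto the range of $\dot{\mathfrak m}$ therefore gives

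$$
\hat\eta_j=\eta_j+\tilde\psi_j+O(t^2\epsilon w).\tag{D.1}
$$

**Comparison with the efficient standard error.** For every $K$,

$$
\begin{aligned}
w\|L^Ta\|&\lesssim\sigma_1,& h\|a^TL_0K\eta_1\|&\lesssim\sigma_1|K|,\\
h\|\tilde K^TK\eta_1\|&\lesssim\rho w|K|,\qquad& hw\|a^TL_0K\|&\lesssim(\epsilon+\vartheta)\sigma_1|K|.
\end{aligned}\tag{D.2}
$$

The first two bounds follow from the definition of $\sigma_1$, using $\mathcal I(\psi_1,0,0,0)\asymp\|\psi_1\|_F^2/w^2$ and $q(K)\le|K|^2$. For the third, $\|\Omega_0^{1/2}\tilde K\|\lesssim\rho$, and (S.1) gives $\|\Omega_0^{-1/2}K\eta_1\|\lesssim\sqrt m\,|K|/\lambda$.

For the fourth, let $x$ be a unit vector and $y$ a leading left singular vector of $\eta_1$. By (C0) and (S.1), $|Kxy^T|\lesssim(1+\lambda^4/m)^{1/2}|K|$. The second bound applied to $Kxy^T$ gives

$$h\lambda|a^TL_0Kx|\lesssim\sigma_1(1+\lambda^4/m)^{1/2}|K|.$$

Multiplication by $w/\lambda$ completes (D.2).

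**The oblique projection.** Apply Lemmas 3(a) and 4 to the boundedly many coordinates of the quantities below. On $\mathcal A$, apart from probability $Ce^{-t^2}$,

$$
\|\tilde K^T\hat K\|\lesssim t\vartheta,\quad \|\tilde K^T\hat K\eta_1\|\lesssim t\rho w,\quad \|a^TL_0\hat K\eta_1\|\lesssim t\sigma_1,\quad w\|a^TL_0\hat K\|\lesssim t(\epsilon+\vartheta)\sigma_1.
$$

Step 5 gives $\hat\beta_1=(L+L_0\hat K)(\eta_1+\zeta)$ exactly, where by (D.1)

$$
\zeta=(I+\tilde K^T\hat K)^{-1}(\hat\psi_1-\tilde K^T\hat K\eta_1)=\tilde\psi_1-\tilde K^T\hat K\eta_1+O\{t^2(\epsilon+\vartheta)w\},
$$

and $\|\zeta\|\lesssim tw$. Define

$$
\hat\xi=(\tilde\psi_1-\tilde K_1^T\hat K_1\eta_1,\ \tilde\psi_2-\tilde K_2^T\hat K_2\eta_2,\ \hat K_1,\ \hat K_2),\qquad \xi^\circ=(\psi_1^\circ,\psi_2^\circ,K_1^\circ,K_2^\circ).
$$

These bounds show that $\hat\beta_1^Ta-v_1=\dot v_1(\hat\xi)+O\{t^2(\epsilon+\vartheta)\sigma_1\}$, and that this difference is $O(t\sigma_1)$. Combining this with its column version and (2.2) gives

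$$
\|\hat\Theta-\Theta-\dot\Theta(\hat\xi)\|_F\lesssim t^2\{(\epsilon+\vartheta)\sigma+\sigma_1\sigma_2\}.\tag{D.3}
$$

Let $\|A\|_F=1$. Split $\langle A,\dot\Theta(\hat\xi-\xi^\circ)\rangle$ into three terms. The first involves $\tilde\psi-\psi^\circ$ and is linear in $Z'$. The second involves $\hat K_1$ and $K_1^\circ$, and is odd under the row reflection on $\mathcal A_1$. The third is its column version on $\mathcal A_2$. Each is $C\rho\sigma$-Lipschitz by Lemma 4, (D.2) and (2.2). By Lemma 3(a),

$$
\langle A,\dot\Theta(\hat\xi-\xi^\circ)\rangle\ \text{ agrees on }\mathcal A\text{ with a centered }C\rho\sigma\text{-Lipschitz function}.\tag{D.4}
$$

Now take $\rho=Ct\delta$, which is allowed because $t^2\delta\le c$. Let $\Theta^\circ$ be the average of $\dot\Theta(\xi^\circ)$ over the $J$ folds. Lemma 2, (D.3), (D.4) and a union bound over folds give (4.1).

**Distribution of the leading term.** The variables $\xi^\circ$ are centered and independent across folds. The row reflection changes the sign of $K_1^\circ$ and fixes $\psi^\circ$ and $K_2^\circ$. The column reflection acts analogously. Hence $\psi^\circ$, $K_1^\circ$ and $K_2^\circ$ are mutually uncorrelated.

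By Gaussian projection, the covariance of $\psi^\circ$ is $J$ times the inverse of its block of $\mathcal I$. By (C.1), the same holds for each $K_j^\circ$, up to relative error $O(n^{-1})$. This proves the variance formula.

A linear functional of the averaged $\xi^\circ$ is a normal variable plus an independent sum of $J\nu$ independent, identically distributed centered Gaussian quadratic forms. Such forms have kurtosis at most 15, so the Berry–Esseen theorem gives the bound $Cn^{-1/2}$. Letting $t\to\infty$ slowly in (4.1) gives the normal limit. ∎

Since $\xi^\circ$ does not depend on $(a,b)$, the last two paragraphs apply to every linear functional of $\beta_2\otimes\beta_1$. This gives the joint fixed-dimensional limit mentioned in Section 4.

## E Proof of Proposition 2

Take $\|A\|_F=1$ and $\rho=\delta^{3/4}$. Since $\delta\le c$ and $d/\delta\to\infty$, both $\pi(\rho)$ and $\vartheta$ tend to zero. Let $t\to\infty$ slowly enough that the right side of (D.3) is $o(\sigma)$. The pilot satisfies Lemma 2 with probability tending to one, and we condition on it.

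Split $\langle A,\dot\Theta(\hat\xi)\rangle$ into its parts linear in $\tilde\psi$, $\hat K_1$ and $\hat K_2$. Extend the last two by Lemma 3(a), and call the sum $F$. By Lemma 4 and (D.2), $F$ is centered and $C\sigma$-Lipschitz, and its gradient is $C\sigma\vartheta$-Lipschitz on $\mathcal A$. Let $\varsigma^2$ be its variance.

Put $F^\circ=\langle A,\dot\Theta(\xi^\circ)\rangle$. Both $F$ and $F^\circ$ have $L^4$ norm $O(\sigma)$. By (D.4) and Hölder's inequality,

$$
\|F-F^\circ\|_{L^2}\lesssim\{\rho+P(\mathcal A^c)^{1/4}\}\sigma\lesssim\delta^{3/4}\sigma.
$$

We know that $\mathrm{var}(F^\circ)=\{1+O(n^{-1})\}J\sigma(A)^2$, that $n^{-1}\le\delta^2$, and that $\sigma\le\kappa\sigma(A)$. So $\varsigma^2/\{J\sigma(A)^2\}\in[1/2,2]$ when $\delta\le c$.

Lemma 3(b) bounds the distance from $F/\varsigma$ to $N(0,1)$ by $C\{\vartheta+P(\mathcal A^c)\}$. This tends to zero uniformly over such pilots. By (D.3), $(\hat\theta_j-\theta)/\varsigma$ has the same limit. Given the pilot, the $J-1$ main folds are independent and share the same $\varsigma$, which proves joint convergence. The scale cancels from the $t$ statistic, whose limit is $t_{J-2}$. ∎

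## F Proof of Proposition 3

We embed a Gaussian linear regression and apply a diffuse-prior argument, a standard device for random designs (see Mourtada, 2022).

Fix $n,r,m$. For $k\in\mathbb R^{r-1}$ and large $\tau$, take $\mu=0$, $s=\sqrt\tau$, $\Sigma_2=I$, $\beta_2=e_1$ and

$$
L=\frac{(1,k^T/\sqrt\tau)^T}{(1+\|k\|^2/\tau)^{1/2}},\qquad \beta_1=\sqrt s\,L,\qquad \Sigma_1=LL^T+\tau(I-LL^T).
$$

Here $v_2=1$ and $\sigma_2=\epsilon$. By (2.2) and (2.3), these parameters lie in $\mathcal P$ for all $k$ once $\tau$ is large. Section 2.2 gives

$$
\sigma^2=\frac{(a^TL)^2}{n}+\frac{\tau s\|L_0^Ta\|^2}{n\{m(\tau-1)^2+s\}}.
$$

For fixed $k$, as $\tau\to\infty$, we have $(\tau/s)^{1/2}\Theta\to k_1$ and $(\tau/s)^{1/2}\sigma\to(nm)^{-1/2}$.

Subtract $\sqrt sX_ie_1e_1^T$ from $Y_i$, and divide its last $r-1$ rows by $\sqrt\tau$. This invertible transformation does not involve $k$. The resulting $nm$ columns are independent and normal. Their means tend to zero, and their covariance tends to

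$$\begin{pmatrix}1+\|k\|^2&-k^T\\-k&I\end{pmatrix}.$$

For each $k$, the data therefore converge in total variation to the regression $y=-Vk+e$. Here $V\in\mathbb R^{nm\times(r-1)}$ and $e$ are independent and standard normal, and $(y,V)$ is observed.

Give $k$ the prior $N(0,x^2I)$. In the limiting regression, the posterior of $k_1$ is normal with variance $v_x=[(V^TV+x^{-2}I)^{-1}]_{11}$. Among intervals of a given length, the one centered at the posterior mean has the largest posterior probability. An infimum is at most a prior average, so dominated convergence in $k$ gives, for every $z'>z$,

$$
\inf_{\mathcal P}P(|\hat\theta-\Theta|\le z\sigma)\le P\{|N(0,1)|\le z'(nm\,v_x)^{-1/2}\},
$$

where the normal variable is independent of $V$.

As $x\to\infty$, $1/v_x$ decreases to the squared distance of the first column of $V$ from the span of the others. That squared distance is chi-squared with $(nm-r+2)_+$ degrees of freedom. The function $y\mapsto P\{|N(0,1)|\le z'\sqrt y\}$ is concave. Jensen's inequality and $z'\downarrow z$ finish the proof. ∎

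## G Proof of Proposition 4

By (2.3), $\exp D_1=1+x$, so (C1) holds. Also $\sigma_1=\sigma_2=n^{-1/2}$. Proposition 1 gives the claim for $\bar\Theta$.

Write $\beta=\beta_1$. Let $\hat B$ be the full-sample least squares estimator, let $S=I+\Delta$ be the residual covariance, and put $T=S+\hat B\hat B^T$. The MLE is $P_{\hat g}\hat B$, where $\hat g$ minimizes $f(\cdot;S,T)$ (Cook et al., 2010). Here $\delta^2=r/n$, and both $\|\Delta\|$ and $\|\hat B-\beta\|$ are $O_p(\delta)$. By Lemma 1, with probability tending to one the minimizing line is unique, and it is within $O_p(\delta)$ of $\mathrm{span}(\beta)$.

Put $g_0=\hat B/\|\hat B\|$. Write $\hat g=g_0\cos\alpha+y\sin\alpha$, with $\alpha\in[0,\pi/2]$ and a unit vector $y\perp g_0$. The matrix $S$ is independent of $\hat B$ and orthogonally invariant. Thus, given $\hat B$, $\alpha$ and uniqueness, $y$ is uniform on the unit sphere of $g_0^\perp$. It follows that $\beta^Ty=O_p(\delta/\sqrt r)=O_p(n^{-1/2})$. Since $\beta^T\hat B=1+O_p(n^{-1/2})$,

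$$
\hat\Theta_{\rm MLE}-\Theta=\beta^TP_{\hat g}\hat B-1=-\sin^2\alpha+O_p(n^{-1/2}).\tag{G.1}
$$

It remains to bound $\alpha$ from below. The stationarity equation is $\Psi(\hat g)=0$, where

$$
\Psi(g)=\frac{Sg}{g^TSg}+\frac{T^{-1}g}{g^TT^{-1}g}-2g.
$$

With probability tending to one, $\Psi$ is $C$-Lipschitz on the unit sphere. We have $\Psi(g_0)\perp g_0$ and $T^{-1}g_0\propto S^{-1}g_0$. Expanding $S^{-1}$ and using $g_0^T\Delta g_0=O_p(n^{-1/2})$ gives

$$
\Psi(g_0)=(I-g_0g_0^T)\Delta^2g_0+O_p(\delta^3+\delta n^{-1/2}).
$$

The remainder is $o_p(\delta^2)$.

Since $r\to\infty$ and $r/n\to0$, the spectral distribution of $\Delta/\delta$ converges to the semicircle law on $[-2,2]$ (Bai and Yin, 1988). Its second and fourth moments are 1 and 2. Orthogonal invariance and $\|\Delta/\delta\|=O_p(1)$ then give

$$
\|(I-g_0g_0^T)\Delta^2g_0\|^2=g_0^T\Delta^4g_0-(g_0^T\Delta^2g_0)^2=\{1+o_p(1)\}\delta^4.
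$$

Hence $\alpha\ge c\delta^2$ with probability tending to one. Because $\sqrt n\,\delta^4=r^2/n^{3/2}\to\infty$, (G.1) proves the claim. ∎
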